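# A Trichotomy for Deletion Correcting Codes on Irreducible Constrained Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest $s$-deletion correcting code inside a constrained source is compared with the source itself. For every irreducible finite-state source of positive capacity and every fixed $s$, the number of bits lost at string length $n$ is shown to be $O(1)$, $\Theta(\log\log n)$ or $\Theta(\log n)$. Two computable integers attached to the source decide which case holds. For a single deletion the loss is determined up to an additive constant. The middle case is impossible for sources of finite type, but it occurs for charge-constrained (DC-free) sources.

The upper bounds on code size come from the fractional matching program of Kulkarni and Kiyavash, applied to balls of insertions and deletions. Its value is found up to a constant factor for all such sources and all fixed $s$. The main lower bound is a coloring theorem: in a regular language closed under taking factors, bounded list size for $s$ insertions and deletions implies that the strings of each length split into a bounded number of $s$-deletion correcting codes.

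## I. Introduction

An $s$-deletion channel removes $s$ symbols from its input without revealing their positions. In recording and line coding the input must also obey a constraint, such as a limit on run lengths or on accumulated charge. The admissible strings are then the labels of the paths of a finite graph. We call the set $S$ of these strings a *source*, and we assume that it is irreducible (the graph is strongly connected) and has positive capacity.

Let $S_n$ be the set of admissible strings of length $n$, and let $\mathcal C^*_{S_n,s}$ be a largest $s$-deletion correcting code contained in it. The *cost* of correcting $s$ deletions is
$$\rho_s(n)=\log\frac{|S_n|}{|\mathcal C^*_{S_n,s}|}.$$
Kulkarni and Kiyavash [1, Section V] bounded codes for an arbitrary set of strings by a linear program and worked out a bound for run-length limited strings. Their framework suggests a question: which growth rates can the cost have, and does linear programming always detect the right one?

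The case $s=1$ already shows that there is more than one rate. Without a constraint the cost is $\log n+O(1)$ [2], [3]. Now encode each data bit as $+-$ or $-+$. Two encodings can be confused after one deletion exactly when their data differ by complementing a stretch of equal bits. Most data strings have no run longer than $2\log n$, so it suffices to fix the number of ones modulo about $2\log n$. The cost is therefore at most $\log\log n+O(1)$.

We show that for every source the cost of one deletion is
$$O(1),\qquad \log\log n+O(1),\qquad\text{or}\qquad \log n+O(1),$$
and that all three occur. More generally, each source has two thresholds $d_1\le d_2$. For fixed $s$, the cost is $O(1)$ when $s<d_1$, is $\Theta(\log\log n)$ when $d_1\le s<d_2$, and is $\Theta(\log n)$ when $s\ge d_2$. We find the leading coefficient when $s=1$ and when $d_2\le s<3d_2/2$. In the other unbounded cases our upper and lower coefficients are within a factor of three.

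The proof has two parts. We first determine the fractional matching number of a suitable hypergraph up to a constant factor, which bounds the cost from below. We then construct codes. Greedy selection is not enough for this, because it is governed by balls of radius $2s$, and these can contain $\Omega(n)$ admissible strings even when balls of radius $s$ contain $O(1)$. We instead color the confusability graph, using the monoid of the source when $s<d_1$ and synchronizing strings when $s<d_2$.

### A. Related work

For unconstrained strings, Levenshtein [2] placed the cost between $s\log n-O(1)$ and $2s\log n+O(1)$. En Gad [4] recently lowered the coefficient $2s$ to $2s-1$ for $s\ge2$. We do not improve the unconstrained bounds. The linear programming method of [1] was developed in [5], [6], and the idea of mixing insertions with deletions in a packing bound is due to Cullina and Kiyavash [7].

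Earlier constructions concern particular constraints, including spectral nulls [8], run-length limits [9], [10] and symbol-read sequences [11]. The closest sharp result is that of Kovačević and Vukobratović [12], who obtain cost $s\log n+O(1)$ for run-length limited strings when the deletions cannot erase a whole run. We know of no earlier classification over all irreducible sources.

Several of our tools are borrowed. Schoeny *et al.* [13] showed that a deletion located to within $O(\log n)$ positions can be corrected with $\log\log n+O(1)$ bits. Hashing the blocks between occurrences of a pattern comes from [14], monitoring pattern counts from [15], and taking a moment of pattern positions from [16]. We also use the theorem of Weber and Seidl on ambiguity of automata [17] and the standard stability argument for finite monoids [18].

### B. Organization

Section II fixes notation and introduces the thresholds. Section III evaluates the linear program. Sections IV and V construct codes of bounded and of doubly logarithmic cost. Section VI assembles the trichotomy and gives examples, and Section VII discusses what remains open.

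## II. Preliminaries

The alphabet is $\mathbb F_q=\{0,\dots,q-1\}$ and logarithms are binary. Implied constants may depend on the source and on $s$, and $n$ is assumed large. A *factor* is a contiguous substring. Two strings *diverge* if neither is a prefix of the other.

An *alignment* reads two strings from left to right. Each step is either a *match*, which reads the same symbol from both, or an *edit*, which reads a symbol from one. The Levenshtein distance $d(x,y)$ is the least number of edits in an alignment, and $B_t(x)=\{y:d(x,y)\le t\}$. Since $d(uxv,uyv)=d(x,y)$, some optimal alignment is *greedy*: it matches whenever the next two symbols agree.

Distinct strings of equal length are *confusable* if their distance is at most $2s$. For $T\subseteq\mathbb F_q^n$, let $L_{T,s}$ be the graph joining the confusable pairs of $T$. Its independent sets are the $s$-deletion correcting codes in $T$ [2], so $T$ contains a code of size at least $|T|/\chi(L_{T,s})$, where $\chi$ is the chromatic number. Tenengolts' codes [3] partition $\mathbb F_q^n$ and give
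$$\chi(L_{\mathbb F_q^n,1})\le qn.\tag{1}$$

**Definition 2.1.** For distinct strings of equal length, write
$$y=uwv,\qquad y'=uw'v,$$
where $u$ and $v$ are the longest common prefix and suffix. The positions occupied by $w$ form the *zone*. If the strings are confusable, fix an optimal alignment of $w$ and $w'$. It begins and ends with an edit. The strings matched between consecutive edits are the *gaps*.

In each of two confusable strings, the zone is thus divided into at most $3s$ *tiles*, namely the nonempty gaps and the edited symbols.

### A. Background on constrained sources

We use the following facts from [19, Chapters 3 and 4]. A source has a minimal presentation $G$ that is strongly connected and deterministic, meaning that the edges leaving a state have distinct labels. We write $|G|$ for its number of states. Some string of $S$ is *synchronizing*: all paths with that label end in the same state $o$. If $S$ has *finite type*, that is, if it is defined by finitely many forbidden factors, then every sufficiently long string of $S$ is synchronizing.

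A *loop at* a state is the label of a closed path at that state. Positive capacity gives divergent loops $\alpha,\beta$ at $o$. With $\omega$ a synchronizing loop at $o$, put
$$\sigma=\alpha\beta\omega,\qquad \tau=\beta\alpha\omega.$$
These are distinct synchronizing loops at $o$, of the same length $|\sigma|\ge2$. In any string of $S$, the factor between the ends of two occurrences of $\sigma$ or $\tau$ is a loop at $o$.

Let $\lambda>1$ be the Perron eigenvalue of $G$ and $\xi$ a positive right eigenvector. The *random path* starts at a uniformly chosen state and takes an edge $p\to p'$ with probability $\xi_{p'}/(\lambda\xi_p)$. Every path of length $m$ then has probability $\Theta(\lambda^{-m})$, and every string of $S$ labels between $1$ and $|G|$ paths. Hence $|S_n|=\Theta(\lambda^n)$, and the label of the random path is uniform on $S_n$ up to constant factors.

### B. The two thresholds

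**Definition 2.2.** A *slip* is a pair $(A,Z)$ of divergent strings such that $G$ contains paths
$$p\xrightarrow{Z}p\xrightarrow{A}p'\xrightarrow{Z}p'$$
for some states $p,p'$. The threshold $d_1$ is the least value of $d(A,Z)$ over all slips. The threshold $d_2$ is the least distance between two distinct loops at $o$.

The number $d_2$ is an edit-distance version of the free distance of a trellis. It does not depend on the base state, since fixed paths to and from another state can be attached to both loops.

**Lemma 2.1.** *The distance $d_2$ is attained by two divergent loops at $o$. Consequently $1\le d_1\le d_2<\infty$. If $S$ has finite type, then $d_1=d_2$.*

*Proof.* Let $A,Z$ attain $d_2$ and suppose that $Z=AE$ with $E$ nonempty. If $A\sigma$ is a prefix of $Z\sigma$, then $\sigma$ is a prefix of $EEE\cdots$. This cannot hold for both $\sigma$ and $\tau$, so appending one of them produces divergent loops at distance $d_2$. Divergent loops form a slip. For finite type, a high power of the string $Z$ in any slip is synchronizing, which forces $p=p'$ and $d(A,Z)\ge d_2$. ∎

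**Lemma 2.2.** *Let $y,y'\in S_n$ be confusable, and suppose that $u$ and $v$ both contain $\sigma$. If $k$ gaps contain $\sigma$ or $\tau$, then $(k+1)d_2\le2s$.*

*Proof.* Cut both strings after one such occurrence in $u$, in each of the $k$ gaps, and in $v$. Between consecutive cuts both strings read loops at $o$, and the alignment makes an edit. By optimality these two loops are distinct, so they account for at least $d_2$ edits. ∎

A slip yields $N+1$ distinct strings
$$W_i=Z^iAZ^{N-i}\in S,\qquad 0\le i\le N,\tag{2}$$
all within distance $d(A,Z)$ of $Z^{N+1}$. The next lemma shows that slips are the only cause of long lists.

In a nondeterministic finite automaton, call a pair of distinct states $(e,e')$ a *fork* if one string labels paths $e\to e$, $e\to e'$ and $e'\to e'$. A *chain* is a sequence of forks $(e_i,e_i')$ in which $e_{i+1}$ is reachable from $e_i'$. Weber and Seidl [17] (see also [20, Proposition 1]) proved that if every chain has at most $k$ forks, then every string $x$ has $O((|x|+1)^k)$ accepting runs.

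**Lemma 2.3.** *For fixed $t$ and every string $x$,*
$$|B_t(x)\cap S|=O\big((|x|+1)^{\lfloor t/d_1\rfloor}\big).$$

*Proof.* We build an automaton that reads $x$ while guessing $y\in S$ and a greedy alignment. Its states are triples $(p,c,E)$. Here $p$ is the current state of a path labeled by $y$, $c$ is the next symbol of $y$ or an end marker, and $E$ is the list of the at most $t$ edits made so far. An entry of $E$ records a symbol and the string it came from, but no position.

A transition performs the alignment steps up to and including the one that reads the next symbol of $x$. An edit is allowed only when $c$ differs from that symbol. The states with $E$ empty are initial, and all states accept. Every $y\in B_t(x)\cap S$ gives a run, and the run determines $y$ except for at most $t$ final symbols. It therefore suffices to show that $E$ gains at least $d_1$ entries across every fork.

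Consider a fork $(p,c,E)$, $(p',c',E')$ with label $Z$. Its two cycles contain only matches. Thus $Z$ is a loop at both $p$ and $p'$, and $c=c'$ is its first symbol. The connecting path reads a string $A$ from $p$ to $p'$ in $G$. It contains an edit, since otherwise determinism would make the two states equal.

Following the connecting path by the second cycle gives a greedy alignment of $ZZ$ with $AZ$. At its first edit both next symbols exist and differ. So $(AZ,ZZ)$ is a slip, and the connecting path has at least $d_1$ edits. ∎

Both thresholds are computable. The first is the least $t$ for which this automaton has a fork. The second is the edit distance of a regular language, for which an algorithm is given in [21].

### C. Typical strings

We need a marker with no long self-overlap. Let $h\ge(3s+1)|\sigma|$ be a multiple of $|\sigma|$, and choose a uniformly random string of length $14h$ in $\{\sigma,\tau\}^*$. Two of its factors of length $h$, at given distinct positions, agree with probability at most $2^{1-h/|\sigma|}$. Indeed, each of the random choices lying inside the later factor is forced by the preceding symbols. For large $h$, a union bound therefore gives a string
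$$\mu\in\{\sigma,\tau\}^*,\qquad |\mu|=14h,$$
whose factors of length $h$ are all distinct. In particular $\mu$ contains $\sigma$. We write $\mu^-$ for its first half.

Cutting a string after every occurrence of $\sigma$ divides it into *segments*, the last of which may be empty. Given a constant $C$, let $T_n$ be the set of $y\in S_n$ with the following properties.

- (T1) Both the first $C$ symbols and the last $C$ symbols contain $\sigma$.
- (T2) Every factor of length $\Lambda=\lceil C\log n\rceil$ contains $\mu$.
- (T3) The $2s$-th powers of the segment lengths sum to at most $Cn$.

**Lemma 2.4.** *For every $\varepsilon>0$ there is a $C$ such that $|T_n|\ge(1-\varepsilon)|S_n|$ for all large $n$.*

*Proof.* From any state, the random path reads $\mu$ within $|G|+|\mu|$ steps with probability bounded away from zero. So a given window of length $m$ misses $\mu$, or misses $\sigma$, with probability $O(e^{-cm})$ for some $c>0$. Union bounds handle (T1) and (T2). The expected number of segments of length at least $m$ is $O(ne^{-cm})$, so the sum in (T3) has expectation $O(n)$, and Markov's inequality applies. ∎

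We fix $C$ so that $|T_n|\ge|S_n|/2$. Then
$$\rho_s(n)\le 1+\log\chi(L_{T_n,s}).\tag{3}$$

## III. Upper bounds on codes for constrained sources

### A. Hypergraph characterization

Let $\mathcal H_{n,s}$ have one hyperedge $B_s(y)$ for each $y\in S_n$. Two hyperedges meet exactly when their centers are confusable, so the matchings of $\mathcal H_{n,s}$ are the codes in $S_n$. Keeping only the vertices of length $n-s$, or only those of length $n+s$, gives the deletion and insertion hypergraphs of [1] restricted to $S_n$. We denote these by $\mathcal H^{\mathsf D}_{n,s}$ and $\mathcal H^{\mathsf I}_{n,s}$.

A *fractional matching* puts nonnegative weights on hyperedges, with total at most $1$ at each vertex. Its largest possible total weight is $\nu^*$. A *fractional transversal* puts nonnegative weights on vertices, with total at least $1$ in each hyperedge. By duality,
$$|\mathcal C^*_{S_n,s}|\le\nu^*\le\text{the weight of any fractional transversal}$$
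for each of the three hypergraphs.

### B. The fractional matching number

For $t\ge0$ define
$$V_t(n)=n^a(\log n)^b,\qquad a=\Big\lfloor \frac t{d_2}\Big\rfloor,\quad b=\Big\lfloor\frac{t-ad_2}{d_1}\Big\rfloor.\tag{4}$$
This quantity plays the role of the volume of a ball.

**Lemma 3.1.** *If $t\le2s$, $y\in T_n$ and $x\in B_t(y)$, then $|B_t(x)\cap S|=O(V_t(n))$.*

*Proof.* One edit alters only $O(1)$ consecutive segments. Hence the segments of $x$ have length $O(\log n)$, and the $2s$-th powers of their lengths sum to $O(n)$. Call a union of at most $t|\sigma|+1$ consecutive segments of $x$ a *span*.

Align $x$ optimally with some $y'\in B_t(x)\cap S$. All but at most $t|\sigma|$ occurrences of $\sigma$ in $x$ are read by consecutive matches. Cutting both strings after each of these gives
$$x=x^{(1)}\cdots x^{(m)},\qquad y'=y^{(1)}\cdots y^{(m)},\qquad \sum_i d(x^{(i)},y^{(i)})\le t,$$
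where every $x^{(i)}$ is a span. The string $y'$ is determined by the spans that change and their replacements, which lie in $S$.

Call a span $X$ *ordinary* if it touches neither end of $x$ and $\sigma X\in S$. Only $O(1)$ spans are not ordinary, because for all but $O(1)$ spans $\sigma X$ is a factor of $y$. If $x^{(i)}$ is ordinary, then $x^{(i)}$ and $y^{(i)}$ are both loops at $o$. Changing an ordinary span therefore takes at least $d_2$ edits.

By Lemma 2.3 and the bound on the sum of powers, there are $O(n)$ ways to choose an ordinary span together with its replacement. If $j$ ordinary spans change, at most $t-jd_2$ edits remain for the $O(1)$ other spans, each of length $O(\log n)$. Lemma 2.3 now bounds the number of strings $y'$ by
$$\sum_{j=0}^{a}O\big(n^j(\log n)^{\lfloor(t-jd_2)/d_1\rfloor}\big)=O(V_t(n)).\qquad∎$$

**Theorem 3.1.** *For every irreducible source of positive capacity and every fixed $s$,*
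$$|\mathcal C^*_{S_n,s}|\le\nu^*(\mathcal H_{n,s})=\Theta\big(|S_n|/V_s(n)\big).$$

*Proof.* By Lemma 3.1, putting weight $c/V_s(n)$ on each hyperedge with center in $T_n$ gives a fractional matching, for a small constant $c>0$. This proves the lower bound on $\nu^*$. For the upper bound we construct a fractional transversal. Let $a,b$ be as in (4) with $t=s$.

Take a slip $(A,Z)$ of distance $d_1$ with states $p,p'$, and form the strings $W_i$ of (2) with $N=\lfloor\varepsilon\log n\rfloor$. Take also divergent loops $A',Z'$ at $o$ with distance $d_2$. From each state fix a shortest path to $p$ and a shortest path to $o$.

Split a path of length $n$ into halves. Divide the first half into windows of length $|G|+|W_0|$ and the second into windows of length $|G|+|A'|$, ignoring remainders. A window in the first half is *active* if it begins with the fixed path to $p$ followed by some $W_i$. A window in the second half is *active* if it begins with the fixed path to $o$ followed by $A'$.

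For small $\varepsilon>0$, and conditionally on the past of the random path, these events have probabilities at least $n^{-1/2}$ and $\Omega(1)$. Call a path *good* if it has at least $b$ active windows in the first half and at least $c'n$ in the second. For small $c'>0$, the Chernoff bound shows that all but an $\exp(-n^{\Omega(1)})$ fraction of paths are good.

Let $y$ label a good path. In the first $b$ active windows of the first half, replace $W_i$ by $Z^{N+1}$, turning that half into a string $x'$. In any $a$ active windows of the second half, replace $A'$ by $Z'$, turning it into $x''$. Then $x'x''\in B_s(y)$, since $ad_2+bd_1\le s$. Different choices of the $a$ windows give different strings, because $A'$ and $Z'$ diverge. If $X$ is the set of all strings obtained in this way from good paths, then
$$|X\cap B_s(y)|\ge\binom{\lfloor c'n\rfloor}{a}.\tag{5}$$

Each $x''$ belongs to $S$ and has length $n/2+O(1)$, so it has $O(\lambda^{n/2})$ possible values. Changing the indices $i$ in the first $b$ active windows preserves the states at window boundaries, the set of active windows and the string $x'$. Each $x'$ therefore arises from at least $(N+1)^b$ first halves. It follows that $|X|=O(\lambda^n/(\log n)^b)$.

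Give each vertex of $X$ the reciprocal of the right side of (5) as its weight. For each $y\in S_n$ that labels no good path, add weight $1$ to any one vertex of $B_s(y)$. This is a fractional transversal of weight $O(|S_n|/V_s(n))$. ∎

## IV. Codes of bounded cost

In this section irreducibility is not needed. Let $S$ be any regular language, closed under taking factors, for which
$$|B_s(x)\cap S|\le K\quad\text{for all strings }x.\tag{6}$$
By Lemma 2.3, this includes every source with $s<d_1$.

Since $S$ is regular, there is a surjective morphism $\phi$ from strings to a finite monoid $M$ such that membership of $x$ in $S$ depends only on $\phi(x)$. Put $m=|M|$. The *level* of a nonempty string $x$ is $\ell(x)=|M\phi(x)M|$, and the empty string has level $m+1$. Extending a string on either side cannot raise its level.

The first lemma says that a change of at most $s$ edits, placed between two strings of equal level, must make the level drop.

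**Lemma 4.1.** *Let $b,g$ be nonempty strings of the same level. Suppose that $Y=bzg$ and $Y'=bz'g$ belong to $S$ and diverge, and that $d(z,z')\le s$. Then $\ell(Y)<\ell(b)$ and $\ell(Y')<\ell(b)$.*

*Proof.* By symmetry it suffices to rule out $\ell(Y)=\ell(b)$. Assume this equality. Let $\beta,\zeta,\gamma$ be the images of $b,z,g$, and put $\pi=\beta\zeta\gamma$. The ideal $M\pi M$ is contained in $M\beta M$ and in $M\gamma M$, and all three have the same size. So they coincide.

Write $\beta=\alpha\pi\alpha'=\alpha\beta(\zeta\gamma\alpha')$. Iterating gives $\beta=\alpha^k\beta(\zeta\gamma\alpha')^k$. Choose $k\ge1$ so that $(\zeta\gamma\alpha')^k$ is idempotent. Then $\beta=\beta(\zeta\gamma\alpha')^k$, so $\beta=\pi\theta$ for some $\theta\in M$. The mirror argument gives $\gamma=\theta'\pi$.

Put $\eta=\theta\zeta\theta'$. Then $\pi\eta\pi=\beta\zeta\gamma=\pi$, and hence
$$\pi\eta\beta=\beta,\qquad\gamma\eta\pi=\gamma.$$
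Choose a string $X$ with image $\eta$. The strings
$$(YX)^i\,Y'\,(XY)^{K-i},\qquad0\le i\le K,$$
all have the same image as $Y'$, so they belong to $S$. They are distinct because $Y$ and $Y'$ diverge, and they lie within distance $s$ of $(YX)^KY$. This contradicts (6). ∎

Drops in level will serve as landmarks. An *$r$-core* of $y$ is an interval of positions, minimal under inclusion, whose factor has level at most $r$. Distinct $r$-cores are not nested, so they are ordered from left to right.

**Lemma 4.2.** *Each position lies in at most $m$ of the $r$-cores.*

*Proof.* Let the $r$-cores $[i,j]$ and $[i',j']$, with $i<i'$, both contain position $k$. If $\phi(y_i\cdots y_k)=\phi(y_{i'}\cdots y_k)$, then $y_{i'}\cdots y_j$ has the same level as $y_i\cdots y_j$, contrary to minimality. So these images are distinct for distinct cores. ∎

**Theorem 4.1.** *If a regular language $S$ is closed under taking factors and satisfies (6), then $\chi(L_{S_n,s})$ is bounded independently of $n$.*

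*Proof.* We first describe the coloring.

For $0\le e\le m$, form a directed graph on the strings of length at most $n$. It has an arc from $P$ to $P'\ne P$ if $P'$ is the shortest prefix of level at most $e$ of some string in $B_s(P)\cap S$. Out-degrees are at most $K$, so every subgraph has a vertex of total degree at most $2K$. The graph therefore has a proper coloring $c_e$ with values in $\mathbb Z_{2K+1}$.

Put $D=6sm$. For each $r\in\{0,\dots,m-1\}$, let $l_1<\dots<l_N$ be the starting positions of the $r$-cores of $y$, and let $l_0=0$. For $e\in\{r,r+1\}$ and $0\le j\le N$, let $P^e_j(y)$ be the shortest prefix of $y_{l_j+1}\cdots y_n$ of level at most $e$, or the empty string if there is none. The color of $y$ records the following data.

1. The sum modulo $q$ of the symbols in each residue class of positions modulo $s$.
2. For every $r$, the number $N$ modulo $D+1$.
3. For every $r$, both values of $e$ and every residue $k$, the sum
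$$\sum_{j\equiv k\ (\mathrm{mod}\ D+1)}c_e\big(P_j^e(y)\big)\in\mathbb Z_{2K+1}.$$
4. Items 2 and 3 for the reversal of $y$, computed for the reversed language and the opposite monoid.

The number of colors is bounded. Suppose that two confusable strings $y,y'$ have the same color.

*Choosing the level.* If all gaps are empty, the zone has length at most $s$ and item 1 separates the strings. So there is a nonempty gap. Let $g$ be a gap of least level, and write its level as $r+1$. Either at most $s$ edits precede $g$ or at most $s$ follow it. Reversal preserves levels and (6), so by item 4 we may assume the former. Thus $w$ and $w'$ begin with $zg$ and $z'g$, where $d(z,z')\le s$.

*Isolating one term.* No $r$-core lies inside a gap. An $r$-core that meets the zone must therefore contain an endpoint of a tile. By Lemma 4.2, each string has at most $D$ such cores. The cores inside $u$ or $v$ are common to both strings. Item 2 now shows that $y$ and $y'$ have the same number of $r$-cores.

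Let $i$ be the number of $r$-cores inside $u$. For $j<i$, the string $P^e_j$ ends no later than core $j+1$, so it lies inside $u$. For $j>i+D$, core $j$ is the same interval inside $v$ for both strings. In both cases $P_j^e(y)=P_j^e(y')$. Item 3 with $k=i$ gives
$$c_e\big(P_i^e(y)\big)=c_e\big(P_i^e(y')\big)\qquad\text{for }e=r,\ r+1.\tag{7}$$

*Separating that term.* Let $b$ be the part of $u$ after position $l_i$. It contains no $r$-core, so $\ell(b)\ge r+1$. The strings $Y=bzg$ and $Y'=bz'g$ belong to $S$ and differ in the symbol following $b$.

If $\ell(b)>r+1$, take $e=r+1$. If $\ell(b)=r+1$, take $e=r$ and apply Lemma 4.1. In either case $b$ has level greater than $e$, while $Y$ and $Y'$ have level at most $e$. Hence $P=P_i^e(y)$ and $P'=P_i^e(y')$ are prefixes of $Y$ and $Y'$ that are longer than $b$. In particular $P\ne P'$.

Align $Y$ and $Y'$ with at most $s$ edits, and stop as soon as both $P$ and $P'$ have been read. One of them, say $P$, has just been completed. The part of $Y'$ read so far lies in $B_s(P)\cap S$, and its shortest prefix of level at most $e$ is $P'$. So there is an arc from $P$ to $P'$, contradicting (7). ∎

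## V. Codes of doubly logarithmic cost

We return to irreducible sources. When $s<d_2$, the problem at length $n$ reduces to the problem at length $O(\log n)$, with only a constant factor lost.

Cut a string at the middle of every occurrence of $\mu$, and call the pieces *blocks*. An edit may destroy or create an occurrence of $\mu$. The next lemma shows that two counts are enough to detect this.

**Lemma 5.1.** *Let $y\ne y'$ have equal length. Suppose that in each of them the zone is covered by at most $3s$ consecutive factors, none containing $\sigma$ or $\tau$. If $y$ and $y'$ have equally many occurrences of $\mu$, and equally many of $\mu^-$, then they are cut at the same places and differ in exactly one block.*

*Proof.* We begin with two facts about occurrences of $\mu$ or $\mu^-$ in either string.

(i) An occurrence has fewer than $h$ positions in the zone. Otherwise the zone would contain $3s$ disjoint copies of $\sigma$ or $\tau$, and each would have to straddle one of at most $3s-1$ boundaries between the given factors.

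(ii) Two occurrences with different starting positions overlap in fewer than $3h$ positions, even if one is in $y$ and the other in $y'$. Otherwise, by (i), the overlap would contain $h$ consecutive positions outside the zone, and $\mu$ would have a repeated factor of length $h$.

Suppose that the occurrences of $\mu$ in the two strings are not the same. Since their numbers agree, there is an occurrence $I$ in $y$ only and an occurrence $J$ in $y'$ only. Both meet the zone, and by symmetry we may assume that $I$ starts first. By (i) and (ii), the zone lies to the right of the first $10h$ positions of $I$ and to the left of the last $10h$ positions of $J$.

An occurrence of $\mu^-$ that meets the zone has length $7h$, so it is contained in the union of $I$, the zone and $J$. It cannot start where $I$ starts. If it did not start where $J$ starts, then (i) and (ii) would make its length less than $3h+h+3h$. Hence the only candidate is the first half of $J$.

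That half is an occurrence of $\mu^-$ in $y'$. It is not one in $y$, because the strings agree on the second half of $J$ and $J$ is not an occurrence of $\mu$ in $y$. So the counts of $\mu^-$ differ by one, a contradiction.

The two strings therefore have the same occurrences of $\mu$ and the same cuts. If a cut separated two positions of the zone, then by (i) the zone would lie inside a common occurrence of $\mu$, which is impossible. So the zone lies in one block. ∎

**Theorem 5.1.** *If $s<d_2$, then*
$$\chi(L_{T_n,s})=O\Big(\max_{m\le\Lambda}\chi(L_{S_m,s})\Big).$$
*Consequently $\chi(L_{T_n,s})=O((\log n)^{\lfloor2s/d_1\rfloor})$. If $s=1<d_2$, then $\chi(L_{T_n,1})=O(\log n)$.*

*Proof.* Let $Q$ be the maximum, and properly color each $L_{S_m,s}$, $m\le\Lambda$, with elements of $\mathbb Z_Q$. By (T2), the blocks of a string $y\in T_n$ have length at most $\Lambda$. Let the color of $y$ consist of its first and last $C$ symbols, its counts of $\mu$ and $\mu^-$ modulo $2s|\mu|+1$, and the sum of the colors of its blocks.

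Suppose that confusable $y,y'\in T_n$ have the same color. By (T1), both $u$ and $v$ contain $\sigma$. By Lemma 2.2, no gap contains $\sigma$ or $\tau$. One edit changes either count by at most $|\mu|$, so the counts are equal. Lemma 5.1, applied to the tiles, shows that the strings differ in exactly one block. The two versions of this block are confusable, so the sums differ, a contradiction.

The two consequences follow from greedy coloring with Lemma 2.3, and from (1). ∎

## VI. The trichotomy

One further construction gives the leading coefficient at the start of the logarithmic range. Its proof is in the Appendix.

**Lemma 6.1.** *If $s<3d_2/2$, then $\chi(L_{T_n,s})\le n(\log n)^{O(1)}$.*

**Theorem 6.1.** *Let $S$ be an irreducible source of positive capacity, and fix $s\ge1$.*

*(a) If $s<d_1$, then $\rho_s(n)=O(1)$.*

*(b) If $d_1\le s<d_2$, then*
$$\lfloor s/d_1\rfloor\log\log n-O(1)\le\rho_s(n)\le\lfloor2s/d_1\rfloor\log\log n+O(1).$$

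*(c) If $s\ge d_2$, then*
$$\lfloor s/d_2\rfloor\log n-O(1)\le\rho_s(n)\le\lfloor2s/d_2\rfloor\log n+O(\log\log n).$$

*If $d_2\le s<3d_2/2$, then $\rho_s(n)=\log n+O(\log\log n)$. Case (b) does not occur when $S$ has finite type.*

*Proof.* Theorem 3.1 gives $\rho_s(n)\ge\log V_s(n)-O(1)$, which contains all the lower bounds. The upper bounds follow from (3). For (a) use Theorem 4.1, and for (b) use Theorem 5.1. For (c), Lemma 3.1 with $x=y$ bounds the degrees of $L_{T_n,s}$ by $O(V_{2s}(n))$. The last two assertions follow from Lemmas 6.1 and 2.1. ∎

For one deletion the bounds meet, and the two hypergraphs of [1] together determine the optimal size up to a constant factor.

**Corollary 6.2.** *For every irreducible source of positive capacity,*
$$|\mathcal C^*_{S_n,1}|=\begin{cases}\Theta(|S_n|),&d_1>1,\\ \Theta(|S_n|/\log n),&d_1=1<d_2,\\ \Theta(|S_n|/n),&d_2=1.\end{cases}$$
*In each case $|\mathcal C^*_{S_n,1}|=\Theta\big(\min\{\nu^*(\mathcal H^{\mathsf D}_{n,1}),\,\nu^*(\mathcal H^{\mathsf I}_{n,1})\}\big)$.*

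*Proof.* Theorem 3.1 gives the upper bounds. Theorem 4.1, Theorem 5.1 and (1) give the respective lower bounds. In the first case the final claim follows from $\nu^*\le|S_n|$. In the other two, the strings of the set $X$ in Theorem 3.1 all have the same length, either $n-1$ or $n+1$. Placing the exceptional weights on vertices of that length gives a fractional transversal of $\mathcal H^{\mathsf D}_{n,1}$ or of $\mathcal H^{\mathsf I}_{n,1}$. ∎

All our codes are color classes, and $\varepsilon$ in Lemma 2.4 is arbitrary. The estimates for the cost therefore also hold for subsets of $S_n$ whose density is bounded away from zero. This covers the usual conventions about how a string must begin and end.

### A. Examples

Table I shows that each case occurs.

| Source | $d_1$ | $d_2$ | $\rho_1(n)$ | $\rho_2(n)$ |
|---|---|---|---|---|
| $(d,k)$ run-length limited, $d<k\le\infty$ | 1 | 1 | $\log n+O(1)$ | $\Theta(\log n)$ |
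| Charge constrained, at least 3 levels | 1 | 2 | $\log\log n+O(1)$ | $\log n+O(\log\log n)$ |
| Factors of $\{01,0001\}^*$ | 2 | 2 | $O(1)$ | $\log n+O(\log\log n)$ |

*Table I. Thresholds and costs.*

In the first row, $0^d1$ and $0^{d+1}1$ are loops at distance one. For $(d,\infty)$ sources with $d\ge2$, the resulting bound $O(|S_n|/n)$ improves the explicit bound $\sum_x1/r(x)$ of [1, Section V] by a factor of order $n$. That sum runs over all single-deletion outputs $x$, and $r(x)$ is the number of runs. Most admissible strings contain $\Omega(n)$ copies of $10^d1$, and shortening one of them gives an output that determines both the input and the copy. So the sum has $\Omega(n|S_n|)$ terms, each at least $1/n$.

In the second row the states are the charge levels, with $+$ moving up and $-$ moving down. The pair $A={+}{+}{-}$, $Z={+}{-}$ is a slip of distance one. All loops have even length, and the loops ${+}{-}$ and ${+}{+}{-}{-}$ are at distance two.

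The source in the third row has finite type, with forbidden factors $11$, $1001$ and $0000$. Its loops have even length, and $d(01,0001)=2$.

### B. The insertion hypergraph is needed

For unconstrained strings, the insertion hypergraph gives the weaker bound in [1]. For constrained sources it cannot be omitted from Corollary 6.2.

Let $S$ consist of the factors of concatenations of the strings
$$3333\,(012)^i\,01\,(012)^j,\qquad i,j\ge0.$$
Its graph has two cycles labeled $012$, and the length of every loop is divisible by three. The pair $(01012,\,012012)$ is a slip. Thus $d_1=1<d_2$, and the optimal code has size $\Theta(|S_n|/\log n)$.

Consider any slip with $|A|=|Z|+1$. Its states are distinct. So $Z$ avoids the symbol $3$, since otherwise $ZZ$ would contain the synchronizing string $30$. The two states are therefore corresponding states of the two cycles. Counting lengths modulo three shows that $A$ leads from the second cycle to the first. It then contains $3333$, so $d(A,Z)\ge4$.

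The proof of Lemma 2.3, with $t=1$ and edits allowed only in $y$, now shows that the vertices of $\mathcal H^{\mathsf D}_{n,1}$ have bounded degree. Hence $\nu^*(\mathcal H^{\mathsf D}_{n,1})=\Theta(|S_n|)$, which exceeds the optimal code size by a factor of order $\log n$.

## VII. Discussion

The two thresholds describe how far an error can hide. With fewer than $d_1$ edits, a received string has boundedly many explanations. With $d_1$ edits, the error can slide along a stretch in which the state of the source is ambiguous, and the longest such stretch in a typical string has logarithmic length. With $d_2$ edits, the error can leave the string admissible and can sit at linearly many places. Theorems 4.1 and 5.1 show that nothing else affects the order of the cost.

Several questions remain. For general $s\ge2$ we have not determined the leading coefficient, and in case (c) this problem contains the classical unconstrained one. Case (b) may be more accessible, since Theorem 5.1 reduces the construction of codes to coloring short blocks. Our trichotomy also does not cover reducible sources, although Theorem 4.1 applies to them, or a number of deletions that grows with $n$.

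## Appendix: Proof of Lemma 6.1

For every $R\ge2$, greedy coloring gives $R^{O(1)}$ colors that separate all confusable strings of length at most $R$. Let $c$ be such a coloring for $R=\Lambda$, with values in $\{0,\dots,Q-1\}$, and put $W=\Lambda^2Q$. For a string $y$ satisfying (T2), define
$$f_i(y)=W^2\,[\mu\text{ starts at }i]+W\,[\mu^-\text{ starts at }i]+c(\text{the block starting at }i).$$
Brackets denote indicators, and the last term is zero if no block starts at $i$. The value $f_i(y)$ depends only on the part of $y$ within $O(\Lambda)$ positions of $i$. Put
$$F(y)=\sum_i f_i(y),\qquad\Phi(y)=\sum_i i\,f_i(y).$$

Now let $R=\Lambda^3W^2$. Partition the positions in two ways, by cutting after the even multiples of $R$ and by cutting after the odd multiples. For each partition, sum the colors of the pieces of $y$ modulo the number of colors, using a coloring for lengths up to $2R$.

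The color of $y\in T_n$ consists of these two sums, the first and last $C$ symbols, $F(y)$ modulo $\Lambda W^2$, and $\Phi(y)$ modulo $n\Lambda W^2$. There are $n(\log n)^{O(1)}$ colors.

Suppose that confusable $y,y'\in T_n$ have the same color. A zone of length at most $R$ lies in a single piece of one of the partitions and would change its sum. So the zone is longer than $R$. By Lemma 2.2, at most one gap contains $\sigma$ or $\tau$, and by (T2) every other gap is shorter than $\Lambda$. Hence
$$y=uz_1gz_2v,\qquad y'=uz_1'gz_2'v,$$
where the four strings $z_i,z_i'$ have length $O(\Lambda)$ and $|g|\ge R-O(\Lambda)$.

Let $\delta=|z_1'|-|z_1|$, so that $|\delta|\le s$. The string $y''=uz_1'gz_2v$ also satisfies (T2). Write
$$\Delta=F(y'')-F(y)=\epsilon W^2+\epsilon'W+\epsilon'',$$
where $\epsilon,\epsilon'=O(1)$ are the changes in the two counts and $\epsilon''=O(\Lambda Q)=o(W)$ is the change in the sum of block colors. In the same way $F(y')-F(y'')=O(W^2)$. Equality of colors therefore gives $F(y')=F(y)$.

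In passing from $y$ to $y'$, the total of the terms $f_i$ near $z_1$ changes by $\Delta$, and the total near $z_2$ changes by $-\Delta$. The remaining terms in $g$ move by $\delta$ positions, and all others stay fixed. If $\bar f$ is the average of $f_i(y)$ over $g$, it follows that
$$\Phi(y')-\Phi(y)=(\delta\bar f-\Delta)\,|g|+O(\Lambda^2W^2).\tag{8}$$
We claim that $|\delta\bar f-\Delta|\ge1$.

Suppose first that $\delta\ne0$. We have $\bar f=\theta W^2+O(W)$, where $\theta$ is the fraction of positions of $g$ at which $\mu$ starts. Property (T2) gives $\theta\ge1/(2\Lambda)$. Occurrences of $\mu$ start more than $13h$ apart, so $\theta\le1/(2s)$. Thus $\delta\theta$ is at distance at least $1/(2\Lambda)$ from every integer, and
$$|\delta\bar f-\Delta|\ge|\delta\theta-\epsilon|\,W^2-O(W)\ge1.$$

Suppose next that $\delta=0$. Then $y$ and $y''$ are confusable, and their zone is covered by the tiles of $z_1$ and $z_1'$, none of which contains $\sigma$ or $\tau$. If $\epsilon=\epsilon'=0$, Lemma 5.1 shows that they differ in exactly one block, so $\epsilon''\ne0$. Hence $(\epsilon,\epsilon',\epsilon'')\ne(0,0,0)$, and the choice of $W$ makes $\Delta$ a nonzero integer. This proves the claim.

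Since $|g|\ge\Lambda^3W^2-O(\Lambda)$, the difference in (8) is nonzero. Its absolute value is $O(nW^2)$, so it is also nonzero modulo $n\Lambda W^2$. This contradicts the equality of colors. ∎
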